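# On aggregating arcs in multifacility cut–set polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cut–set inequalities of capacitated network design use two distinct flow coefficients in each direction of a cut. We study how many a facet of the directed single commodity – multifacility cut–set polyhedron can use. Equivalently, we ask how far a cut can be aggregated without losing a facet. With $\tau$ facility types of divisible capacities, the number is at most $\tau(\tau+1)$. Without divisibility, no bound in terms of $\tau$ exists. For integer capacities at most $C$, the worst case is $\Theta(\log C)$ for two types and $(\log C)^{1+o(1)}$ for every fixed $\tau\ge 3$. It is exponential in $\tau$ for capacities with $O(\tau^2)$ bits. The upper bound for fixed $\tau$ follows from a general result: for a fixed dimension and a fixed number of constraints, every planar projection of the integer hull of a polytope of diameter less than $2^H$ has at most $H^{1+o(1)}$ vertices.

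**Key words.** network design – facets – aggregation – parametric integer programming

## 1. Introduction

In capacitated network design, capacity is bought in whole units of several facility types, and flow is routed within the capacity bought. A standard relaxation keeps only the arcs that cross one cut. Let $A^+\neq\emptyset$ be the outflow arcs of the cut, $A^-$ the inflow arcs, and $A=A^+\cup A^-$. Let $b>0$ be the rational supply, and let $c_t$, $t\in T=\{1,\dots,\tau\}$, be the facility capacities, scaled to be positive integers. The *cut–set polyhedron* $\mathcal F$ is the convex hull of the points $(x,f)\in\mathbb Z_+^{A\times T}\times\mathbb R^A$ with

$$f(A^+)-f(A^-)=b, \tag{1}$$

$$0\le f_a\le \sum_{t\in T}c_t x_{at},\qquad a\in A. \tag{2}$$

It is a rational polyhedron whose affine hull is given by (1).

Atamtürk [2] describes $\mathcal F$ completely for $\tau=1$, and gives a class of facets for arbitrary capacities. All of these cut–set inequalities split each of $A^+$ and $A^-$ into two groups and treat a group as a single arc. We ask how many groups a complete description needs.

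Define the *width* of an inequality

$$\sum_{a\in A}\Big(\pi_a f_a+\sum_{t\in T}\beta_{at}x_{at}\Big)\ge \pi_0 \tag{3}$$

as the larger of $|\{\pi_a:a\in A^+\}|$ and $|\{\pi_a:a\in A^-\}|$. Scaling (3) or adding a multiple of (1) preserves the width, so a facet has a well-defined width.

Width measures exactly how much aggregation is possible. For $k\ge2$, merge the arcs of each direction into at most $k$ groups by summing their variables. Let $\mathcal F^k$ be the linear relaxation together with the facets of all the smaller cut–set polyhedra obtained in this way. Then

$$\mathcal F^k=\mathcal F\quad\text{if and only if}\quad\text{every facet of $\mathcal F$ has width at most $k$.}$$

Indeed, $\mathcal F^k$ is defined by finitely many inequalities of width at most $k$. Conversely, in a facet other than a nonnegativity constraint, arcs with the same direction and flow coefficient have the same capacity coefficients [2, Proposition 2], so they can be merged.

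### Earlier work

Cut–set inequalities are due to Magnanti and Mirchandani [12], Bienstock and Günlük [5], and Chopra et al. [7]. Atamtürk [2] removes the assumption that capacities are divisible, and Raack et al. [13] treat other link models as well. See [3] for a survey. The directed cut–set inequalities in these papers have width at most two.

The closest precedent for our question concerns the continuous knapsack set, which models one arc with $\tau$ facility types and many commodities. Dash et al. [9] show that its facets have at most $2^\tau-\tau$ distinct nonzero coefficients on the continuous variables, and at most one if $\tau=2$, whatever the capacities. Agra and Constantino [1] study this set with two integer variables, and Wolsey and Yaman [15] study it with divisible capacities. Our results show that cuts behave differently: no function of $\tau$ bounds the width.

We also build on work on integer hulls. Rubin [14] uses Fibonacci numbers to obtain knapsack polygons with arbitrarily many vertices. Extending Hayes and Larman [10], Cook et al. [8] prove that the integer hull of a system of $m$ rational inequalities, each of encoding length at most $H$, has $O(m^dH^{d-1})$ vertices in fixed dimension $d$. Bárány et al. [4] show that the exponent $d-1$ is best possible. When the dimension grows, even parametric optimization can have superpolynomially many breakpoints [6].

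### Contributions & outline

Let $W(\tau,C)$ be the largest width of a facet, over all cuts, all supplies, and all choices of at most $\tau$ integer capacities not exceeding $C$.

Section 2 relates width to the value function of an integer knapsack problem. Section 3 shows that divisible capacities give width at most $\tau(\tau+1)$. Section 4 proves $W(2,C)=\Theta(\log C)$.

Section 5 shows that this lower bound is nearly tight for every fixed $\tau\ge2$:

$$\lfloor\log_3 C\rfloor\le W(\tau,C)=O\big((\log C)^{1+\varepsilon}\big)\qquad\text{for every fixed }\varepsilon>0 .$$

The vertex bound of [8] would give the exponent $\tau-1$ here. We lower it by proving that a planar projection of an integer hull has far fewer vertices than the hull itself can have. To our knowledge this bound is new.

Section 6 constructs facets of width at least $2^n/(3n+1)$ with $3n+2$ capacities of $O(n^2)$ bits each. Thus dropping divisibility raises the worst-case width from at most quadratic to exponential in the number of types.

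Both lower bounds hold without inflow arcs. They concern exact descriptions, and we make no claim about the integrality gap of $\mathcal F^k$.

## 2. Facets and knapsack value functions

A *load* is a pair $j=(t,\pm)$ for which $A^\pm\ne\emptyset$. It represents one fully used unit of type $t$ in the given direction, and it has signed capacity $\bar c_j=\pm c_t$. Let $L$ be the set of loads. Given $\psi\in\mathbb Q^L$ and $\pi_0\in\mathbb Q$, define for $j=(t,\pm)$

$$R_j=\{(0,0),(c_t,\psi_j)\}\cup\big\{(u,\pi_0-\psi z):\ z\in\mathbb Z_+^L,\ u=\pm(b-\bar cz)\in[0,c_t]\big\}.$$

The next lemma uses the fact, exploited in [2] for $\tau=1$, that at most one unit needs to be partly filled.

**Lemma 1.** *A rational inequality* (3) *is valid for $\mathcal F$ if and only if there is $\psi\in\mathbb Q^L$ such that*

(i) *$\psi z\ge\pi_0$ for all $z\in\mathbb Z_+^L$ with $\bar cz=b$, and*

(ii) *$\beta_{at}+\pi_au\ge v$ for all $a\in A^\pm$, $t\in T$ and $(u,v)\in R_{(t,\pm)}$.*

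*Proof.* Suppose (3) is valid, and let $\psi_{(t,\pm)}=\min_{a\in A^\pm}(\beta_{at}+\pi_ac_t)$. Since $x$ can be increased freely, $\beta\ge0$. This gives (ii) for the first two points of $R_j$. Now place $z_j$ full units on an arc attaining $\psi_j$, for each $j$. If $\bar cz=b$, this point is feasible and gives (i). Adding one unit of type $t$ with flow $u$ on arc $a$ gives the rest of (ii).

Conversely, take a feasible point and distribute the flow of each arc among its installed units. A unit with flow $u$ contributes $\beta_{at}+\pi_au$ to (3). For fixed $x$, the unit flows range over a box intersected with a hyperplane. The minimum of the left-hand side is therefore attained with at most one unit neither empty nor full.

Let $z$ count the full units. By (ii), empty units contribute at least $0$, full units contribute at least $\psi z$ in total, and a partly filled unit contributes at least $\pi_0-\psi z$. If no unit is partly filled, (i) applies. □

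Condition (ii) can be written as $\beta_{at}\ge g_{(t,\pm)}(\pi_a)$, where

$$g_j(p)=\sup\{v-pu:(u,v)\in R_j\}.$$

Here $u$ takes finitely many values and $v$ lies in a discrete set. So, when $g_j$ is finite, the supremum is attained and $g_j$ is convex and piecewise linear.

For a closed interval $I$, let

$$G(\psi,I)=\{(\bar cz,\psi z):\ z\in\mathbb Z_+^L,\ \bar cz\in I\}.$$

A point $(y,v)$ of this set is a *corner* if it is the unique minimizer of $v-\lambda y$ for some $\lambda\in\mathbb R$. It is an *inner corner* if, in addition, $y$ is interior to $I$. Thus the corners are the vertices of the lower convex envelope of a knapsack value function on $I$. Put $I_{(t,+)}=[b-c_t,b]$ and $I_{(t,-)}=[b,b+c_t]$.

**Proposition 1.** *Let* (3) *define a facet, let $\psi$ be as in Lemma 1, and let $\nu_j$ be the number of inner corners of $G(\psi,I_j)$. Then the number of distinct flow coefficients on $A^\pm\neq\emptyset$ is at most*

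$$\max\Big\{2,\ \sum_{t\in T}(\nu_{(t,\pm)}+1)\Big\}.$$

*Proof.* Each linear piece of $g_j$ belongs to a point of $R_j$ that uniquely maximizes $v-pu$ for some $p$. If $0<u<c_t$, this point comes from an inner corner. Hence $g_j$ has at most $\nu_j+1$ breakpoints.

Suppose that, for some $a\in A^\pm$, the coefficient $\pi_a$ is not a breakpoint of any $g_{(t,\pm)}$. Let $e_t$ be the derivative of $g_{(t,\pm)}$ at $\pi_a$. By Lemma 1, (3) stays valid when a small multiple, of either sign, of $f_a+\sum_te_tx_{at}$ is added to its left-hand side. So $f_a+\sum_te_tx_{at}=0$ on the facet.

This equation is then a linear combination of (1) and of (3) taken at equality. The multiplier of (3) is nonzero because $b\ne0$. It follows that all other arcs of $A^\pm$ have the same flow coefficient, so there are at most two values. □

The next proposition is a converse. It allows an arbitrary cost vector $\psi$, which spares us from verifying facets one at a time.

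**Proposition 2.** *Let $\tau\ge2$, $A^-=\emptyset$ and $b\notin\mathbb Z$. Suppose that $G(\psi,[b-c_t,b])$ has $n+1\ge2$ corners for some $\psi\in\mathbb Q^T$ and $t\in T$. Then, for $|A^+|=n+1$, the polyhedron $\mathcal F$ has a facet of width at least $1+(n-1)/(\tau-1)$.*

*Proof.* Let $z^0,\dots,z^n$ give the corners, ordered so that $u_i=b-cz^i$ increases. For $a=1,\dots,n$, consider the line through $(u_{a-1},\pi_0-\psi z^{a-1})$ and $(u_a,\pi_0-\psi z^a)$. Its slope $\pi_a$ does not depend on $\pi_0$, and $\pi_1>\dots>\pi_n$. Choose $\pi_0$ so large that these lines pass above $(0,0)$ and $(c_t,\psi_t)$. Then no point of $R_{(t,+)}$ lies above any of them.

Since $b\notin\mathbb Z$, the point $(c_s,\psi_s)$ is the only rightmost point of the finite set $R_{(s,+)}$. Choose $\pi_{n+1}$ so negative that $g_{(s,+)}(\pi_{n+1})=\psi_s-\pi_{n+1}c_s$ for all $s\in T$. Set $\beta_{as}=g_{(s,+)}(\pi_a)$ for all $a$ and $s$. The resulting inequality (3) is valid by Lemma 1, in which (i) is vacuous.

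For $1\le a\le n$ and $0\le i\le n$, let $X(a,i)$ be the feasible point with $z^i$ full units on arc $n+1$ and one unit of type $t$ carrying $u_i$ on arc $a$. Inequality (3) is tight at $X(a,a-1)$ and $X(a,a)$. Up to a multiple of (1), it is a nonnegative combination of facet-defining inequalities that are tight at all these points.

Let $(\beta',\pi',\pi_0')$ be one of them, and put $\psi'_s=\beta'_{n+1,s}+\pi'_{n+1}c_s$. Evaluating it at $X(a,i)$ gives

$$\beta'_{at}+\pi'_au_i\ge\pi'_0-\psi'z^i,\qquad\text{with equality for } i\in\{a-1,a\}.$$

Comparing arcs $a$ and $a+1$ at $u_a$ and $u_{a+1}$ shows that $\pi'_1\ge\dots\ge\pi'_n$. The equalities also give

$$\pi'_a=-\psi'(z^a-z^{a-1})/(u_a-u_{a-1}).$$

So $\Delta'=(\pi'_a-\pi'_{a+1})_{a=1}^{n-1}$ is a fixed linear function of $\psi'$, and this function vanishes at $\psi'=c$. The vectors $\Delta'$ therefore span a space of dimension at most $\tau-1$.

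This space contains the corresponding vector of (3), whose entries are all positive. In a basis chosen among the $\Delta'$, some vector must then have at least $(n-1)/(\tau-1)$ nonzero entries. Since its $\pi'$ is monotone, that facet has the required width. □

## 3. Divisible capacity problems

**Theorem 1.** *If $c_t$ divides $c_{t+1}$ for all $t<\tau$, then every facet of $\mathcal F$ has width at most $\tau(\tau+1)$.*

*Proof.* Let $I$ have length $c_t$, and let $z$ give an inner corner $(y,v)$ of $G(\psi,I)$. Distinct corners have distinct $y$, and the interior of $I$ contains at most one multiple of $c_t$.

Suppose $y$ is not such a multiple. Let $j$ be a load with $z_j>0$ whose type $i$ is smallest. Then $i<t$ and $c_i$ divides $y$. If both $y-c_i$ and $y+c_i$ were in $I$, then changing $z_j$ by $\pm1$ would give two points of $G(\psi,I)$ with midpoint $(y,v)$. So $y$ is the first or the last multiple of $c_i$ in $I$.

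There are thus at most $2t-1$ inner corners. Proposition 1 gives the bound $\sum_t2t=\tau(\tau+1)$. □

For $\tau=1$ the bound is two, in agreement with the description in [2].

## 4. Two facility problems

Let $F_0=0$, $F_1=1$, $F_2=1,\dots$ be the Fibonacci numbers. The following construction uses them in the manner of Rubin [14].

**Theorem 2.** *Let $n\ge1$, $c_1=F_{2n}$, $c_2=F_{2n+1}$ and $b=c_2^2-\frac12$. With $n+1$ outflow arcs and no inflow arcs, $\mathcal F$ has a facet of width at least $n$. In particular, $W(2,C)\ge\lfloor\log_3C\rfloor$.*

*Proof.* Take $\psi=(1,0)$ and $I=[b-c_2,b]$, and replace the coordinate $y$ by $u=c_2^2-y$. Every point of $G(\psi,I)$ then satisfies $1\le u\le c_2$ and $v\ge0$, and it lies in the lattice

$$\Lambda=\{(u,v)\in\mathbb Z^2:\ u+c_1v\equiv0 \pmod{c_2}\}.$$

Let $p_i=(F_{2n+1-2i},F_{2i})$ for $0\le i\le n$. The points $p_0=(c_2,0)$ and $p_1=(c_2-c_1,1)$ form a basis of $\Lambda$. Since $p_{i-1}+p_{i+1}=3p_i$, so does every consecutive pair.

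Each $p_i=(u,v)$ belongs to $G(\psi,I)$. To see this, take $z_1=v$ and $z_2=c_2-(u+c_1v)/c_2$, which is nonnegative because $u\le c_2$ and $v\le c_1<c_2$.

Let $\ell_i$ be the linear form with $\ell_i(p_{i-1})=\ell_i(p_i)=1$. It is integer valued on $\Lambda$. Its coefficients are positive, since $u$ decreases and $v$ increases from $p_{i-1}$ to $p_i$. Hence $\ell_i\ge1$ on $G(\psi,I)$. Moreover, $\ell_i(p_{i+1})=2$ for $i<n$. So the corners are exactly $p_0,\dots,p_n$, and Proposition 2 applies. The last claim follows from $F_{2n+1}\le3^n$. □

*Example 1.* Let $c=(3,5)$, $b=19/2$, $A^+=\{1,2,3,4\}$ and $A^-=\emptyset$. Consider

$$12f_1+(10f_2+3x_{21}+3x_{22})+(8f_3+6x_{31}+12x_{32})+(30x_{41}+48x_{42})\ge96 .$$

Take $\psi=(30,48)$. Besides their first two points, both sets $R_j$ contain $(\frac12,6)$ and $(\frac32,18)$, and the second also contains $(\frac72,36)$ and $(\frac92,48)$. Lemma 1 shows that the inequality is valid.

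It defines a facet of width four. Consider any equation that holds at all its tight points, normalized so that $\pi_4=0$. Adding idle units on arc 1 gives $\beta_{11}=\beta_{12}=0$. The tight points on arcs 1 and 4 with $(x_{41},x_{42},f_1)=(0,2,0)$, $(1,1,\frac32)$ and $(3,0,\frac12)$ determine $\pi_1,\beta_{41},\beta_{42}$ from $\pi_0$. The remaining coefficients are determined by equality in (ii): for $(a,t)=(2,2)$ at $u=\frac32,\frac92$, for $(3,1)$ at $u=\frac32,3$, for $(2,1)$ at $u=\frac32$, and for $(3,2)$ at $u=\frac92$.

For the upper bounds, we first confine the corners to polytopes whose size does not depend on $b$.

**Lemma 2.** *Let all capacities and the length of $I$ be at most $C$. There are at most $\tau2^\tau$ polytopes in $\mathbb R^\tau$ such that every corner of $G(\psi,I)$ is a vertex of the image, under $z\mapsto(\bar cz,\psi z)$, of the integer hull of one of them. Each polytope has $2\tau+1$ inequalities, and each coordinate varies over it by at most $\tau C^2$.*

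*Proof.* Represent a corner by the lexicographically smallest possible $z$. There is no integer vector $e\ne0$ with $\bar ce=0$ and $z\pm e\ge0$. Otherwise minimality of $\psi z$ would force $\psi e=0$, and one of $z\pm e$ would be a smaller representative.

Consequently, $z$ uses each type in at most one direction. Also, at most one coordinate of $z$ exceeds $C$. For if $z_j,z_k>C$, we could take $e_j=\bar c_k$, $e_k=-\bar c_j$, and all other entries zero.

Fix the direction of each type and the exceptional coordinate. The constraints $z\ge0$ and $\bar cz\in I$, with the upper bound $C$ on the other coordinates, define the polytope. The exceptional coordinate varies by at most $C+(\tau-1)C^2\le\tau C^2$. □

**Corollary 1.** *$W(2,C)=\Theta(\log C)$.*

*Proof.* Take a polytope of Lemma 2 that contains an integer point, and translate that point to the origin. Round the right-hand sides inward. If the lower bound on the exceptional coordinate is below $-\tau C^2$, raise it to that value. These changes preserve the integer points and give inequalities of encoding length $O(\log C)$. For $\tau=2$, the bound of Cook et al. [8] quoted in Sect. 1 gives $O(\log C)$ vertices. Now apply Proposition 1 and Theorem 2. □

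## 5. Problems with a fixed number of facilities

In dimension $\tau\ge3$, an integer hull can have order $(\log C)^{\tau-1}$ vertices [4]. However, we need only those that remain vertices after a projection to the plane.

**Theorem 3.** *Fix $d$, $m$ and $\varepsilon>0$. Let $H\ge1$, and let $P\subseteq\mathbb R^d$ be a polytope defined by $m$ inequalities, any two of whose integer points differ by less than $2^H$ in each coordinate. Then the image of $\operatorname{conv}(P\cap\mathbb Z^d)$ under any linear map to $\mathbb R^2$ has $O(H^{1+\varepsilon})$ vertices. The constant depends only on $d$, $m$ and $\varepsilon$.*

The proof cuts the sequence of vertices into pieces that are thin with respect to the integer lattice. Lemma 5 gains one thin direction, using the idea behind Lenstra's algorithm [11] that a convex set without lattice points is flat. Applying it $d$ times in succession would multiply the numbers of pieces. We instead overlay cuts made at different scales, so that their numbers add.

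### Preliminaries

Write $P=\{z:s_l(z)\ge0,\ l=1,\dots,m\}$, where $s_l$ is affine with linear part $\bar s_l$. Let the map be $z\mapsto(w^1z,w^0z)$. Treating $w^0$ and $-w^0$ separately, it suffices to count the linear pieces of

$$\lambda\mapsto\min\{(w^0+\lambda w^1)z:\ z\in P\cap\mathbb Z^d\}.$$

Since $P\cap\mathbb Z^d$ is finite, a small perturbation of $w^0$ destroys no piece. So we may assume that $w^0$ vanishes on no nonzero integer vector. Inside each piece, choose a parameter $\lambda$ for which $w^0+\lambda w^1$ has the same property, and choose a minimizer.

These minimizers are distinct. Let $Z$ be the set they form. For $z\in Z$, write $\lambda_z$ for its parameter and $w_z=w^0+\lambda_zw^1$. Order $Z$ by $\lambda_z$. We must bound $|Z|$.

A *$(\chi,p)$-division* of $J\subseteq Z$ colors $J$ with at most $\chi$ colors and cuts it into at most $p$ consecutive intervals. Its *parts* are the nonempty intersections of a color class with an interval. Taking pairs of colors and all cut positions gives two rules.

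- (D1) A $(\chi,p)$-division and a $(\chi',p')$-division have a common refinement that is a $(\chi\chi',p+p')$-division.
- (D2) If every part of a $(\chi,p)$-division has a $(\chi',p')$-division, then a single $(\chi\chi',\chi pp')$-division refines all of them.

For nonempty $J\subseteq Z$ and $D\ge1$, define

$$K(J)=\operatorname{conv}J-\operatorname{conv}J,\qquad V(J,D)=\operatorname{span}\big(\mathbb Z^d\cap2^{-D}K(J)\big),$$

and let $\operatorname{rk}(J,D)=\dim V(J,D)$. The space $V(J,D)$ can only shrink when $J$ shrinks or $D$ grows. By hypothesis, $\operatorname{rk}(Z,H)=0$.

**Lemma 3.** *For $R\ge1$, the integer points of $R\,K(J)$ lie in at most $(2^{D+1}R+1)^d$ cosets of $V(J,D)$. In particular, $\operatorname{rk}(J,D)=0$ implies $|J|\le(2^{D+1}+1)^d$.*

*Proof.* Choose one such point in each coset. No two of them differ by a vector of $2^{-D}K(J)$. So the translates of $2^{-D-1}K(J)$ centered at them are disjoint, and they lie in $(R+2^{-D-1})K(J)$. Compare volumes in the span of $K(J)$. For the last claim, note that $J-z\subseteq K(J)$ for $z\in J$. □

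**Lemma 4.** *There is $\alpha=\alpha(d)\ge1$ with the following property. If an affine function $g$ is nonnegative on $J$ and constant along $V(J,D)$, then $J$ can be colored with $d+2$ colors so that $g(z')\le2^{\alpha D}g(z)$ whenever $z$ and $z'$ have the same color.*

*Proof.* Let $M=\lfloor(2^{D+2}(d+1))^d\rfloor+1$, which is at most $2^{\alpha D}$ for a suitable $\alpha$. Use one color for the zeros of $g$. Then repeatedly take an uncolored point $z_i$ with smallest value, and give a new color to all uncolored points of value at most $Mg(z_i)$.

Suppose this produces $z_0,\dots,z_{d+1}$. The numbers $\delta_i=g(z_i)-g(z_0)$ satisfy $\delta_1>0$ and $\delta_i\ge M\delta_{i-1}$. So the linear part of $g$ takes distinct values on the $M^{d+1}$ vectors

$$\sum_{i=1}^{d+1}\mu_i(z_i-z_0),\qquad \mu_i\in\{0,\dots,M-1\}.$$

These vectors lie in $(d+1)M\,K(J)$ and in distinct cosets of $V(J,D)$. Lemma 3 gives $M^{d+1}\le(2^{D+2}(d+1)M)^d$, contrary to the choice of $M$. □

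### Lowering the rank

**Lemma 5.** *There is $\gamma=\gamma(d)\ge1$ with the following property. Let $k\ge1$ and $1\le D\le E$, and suppose that $\operatorname{rk}(J,E)=0$ and $\operatorname{rk}(J,D)\le k$. Then $J$ has an $(O(1),O(E/D))$-division in which every part $J'$ satisfies $\operatorname{rk}(J',\gamma D)\le k-1$. The constants depend only on $d$ and $m$.*

*Proof.* Put $V=V(J,D)$. We may assume that $\dim V=k$. Let

$$\theta=2^{-\alpha D}/(d+2),\qquad \eta=2^{-\alpha E},\qquad \gamma=\alpha+2\log_2(d+2).$$

Then $2^{-\gamma D}\le\theta/k$.

(i) *Bases.* For $z\in J$, minimize $w_z$ over the polytope $P\cap(z+V)$ as a linear program. Color $z$ by a primal and dual feasible basis $B\subseteq\{1,\dots,m\}$. Thus the forms $\bar s_l$, $l\in B$, are coordinates on $V$.

Fix $B$, and let $o(z)$ be the point of $z+V$ at which $s_l=0$ for all $l\in B$. The map $o$ is affine and constant along $V$. The map $\xi(z)=z-o(z)$ takes values in $V$, and its linear part is the identity on $V$. There are affine functions $r_l$ such that

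$$(w^0+\lambda w^1)v=\sum_{l\in B}r_l(\lambda)\bar s_l(v)\qquad\text{for all }v\in V .$$

For $z$ of color $B$, we have $o(z)\in P$ and $r_l(\lambda_z)\ge0$. Not all $r_l(\lambda_z)$ vanish, because $V$ contains a nonzero integer vector. Moreover, for every $z'$,

$$w_z\,\xi(z')=\sum_{l\in B}r_l(\lambda_z)s_l(z'). \tag{4}$$

(ii) *Slacks.* Refine the coloring by applying Lemma 4 to each $s_l\circ o$ with parameter $D$, and to each $s_l$ with parameter $E$. The latter is allowed because $V(J,E)=\{0\}$. There are still $O(1)$ colors, and any $z,z'$ of the same color satisfy

$$s_l(o(z'))\le2^{\alpha D}s_l(o(z)),\qquad \eta\,s_l(z')\le s_l(z),\qquad l=1,\dots,m. \tag{5}$$

Suppose some $s_l$ with $l\in B$ vanishes at a point of a color class. By (5) it vanishes on the whole class. Every subset $J'$ of that class then has $V(J',D)\subseteq V\cap\ker\bar s_l$, a space of dimension $k-1$. Such classes need no further attention.

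(iii) *Cuts.* In each remaining class, let $S_l>0$ be the maximum of $s_l$ for $l\in B$, and put

$$y_l(z)=\frac{s_l(z)}{S_l}\in[\eta,1],\qquad q_l(z)=\frac{r_l(\lambda_z)S_l}{\sum_{i\in B}r_i(\lambda_z)S_i}\in[0,1].$$

The denominator of $q_l$ is affine in $\lambda_z$ and positive throughout the class. So $q_l$, a ratio of affine functions, is monotone along the class. Since $q_l+\eta\in[\eta,2]$, a total of $O(E/D)$ cuts ensures that each $q_l+\eta$ varies by a factor of at most $2^D$ within each part. This defines the division.

Let $J'$ be one of these parts, and choose $z\in J'$ maximizing $\sum_{l\in B}(q_l(z)+\eta)y_l(z)$. For every $z'\in J'$,

$$\sum_lq_l(z)y_l(z')\le2^D\sum_l(q_l(z')+\eta)y_l(z')\le2^D\sum_l(q_l(z)+\eta)y_l(z)\le(k+1)2^D\sum_lq_l(z)y_l(z).$$

The last step uses $\sum_lq_l(z)y_l(z)\ge\eta$. Since $\theta(k+1)2^D<1$ and $w_z\xi(z)>0$, equation (4) gives

$$\theta\,w_z\xi(z')<w_z\xi(z)\qquad\text{for all }z'\in J'. \tag{6}$$

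(iv) *A set without integer points.* Let $Q=\operatorname{conv}\xi(J')$. For $z'\in J'$, feasibility of $z'$ and (5) give

$$s_l\big(o(z)+\theta\xi(z')\big)=s_l(o(z))+\theta s_l(z')-\theta s_l(o(z'))\ge0 .$$

Hence $o(z)+\theta Q\subseteq P$. By (6), every point of this set has smaller $w_z$-value than $z$. So the set contains no integer point.

Suppose that $2^{-\gamma D}K(J')$ contains linearly independent integer vectors $v_1,\dots,v_k$. They form a basis of $V$. Applying the linear part of $\xi$ shows that $v_i=(\theta/k)(a_i-a_i')$ for some $a_i,a_i'\in Q$. By convexity, $\theta Q$ contains

$$\frac{\theta}{k}\sum_{i=1}^ka_i'+\sum_{i=1}^k[0,1]\,v_i .$$

So $o(z)+\theta Q$ contains a translate, within $z+V$, of the parallelepiped spanned by the $v_i$. Every such translate contains a point of $z+\mathbb Zv_1+\dots+\mathbb Zv_k$, a contradiction. □

### Combining the scales

*Proof of Theorem 3.* Fix an integer $q\ge2$ with $(q+1)/(q-1)\le1+\varepsilon$. Put

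$$h=q^d,\qquad \rho=H^{1/h},\qquad D_j=H\rho^{-j},\qquad \ell_k=q^{k-1},\qquad e(j)=\frac q{q-1}(j+\ell_d).$$

We claim that, for every integer $j$ with $-\ell_d\le j\le h$, the set $Z$ has an $(O(1),O(\rho^{e(j)}))$-division whose parts $J$ satisfy $\operatorname{rk}(J,O(D_j))=0$. The induction below has $hd$ refinement steps, so all constants depend only on $d$, $m$ and $q$.

For $j\le0$ the trivial division works, because $D_j\ge H$ and $e(j)\ge0$.

Let $j\ge1$. We construct divisions $\mathcal D_d,\dots,\mathcal D_0$ of $Z$, each with $O(1)$ colors, such that the parts of $\mathcal D_k$ satisfy $\operatorname{rk}(J,O(D_j))\le k$. Let $p_k$ be the number of intervals of $\mathcal D_k$. Take $\mathcal D_d$ to be trivial, so that $p_d=1$.

Given $\mathcal D_k$ with $k\ge1$, use (D1) to overlay it with the division already obtained for the index $j-\ell_k$. For some constant $a\ge1$, every resulting part satisfies

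$$\operatorname{rk}(J,aD_j)\le k\qquad\text{and}\qquad\operatorname{rk}(J,a\rho^{\ell_k}D_j)=0 .$$

Apply Lemma 5 to each part, and then (D2). This yields $\mathcal D_{k-1}$ with

$$p_{k-1}=O\Big(\rho^{\ell_k}\big(p_k+\rho^{e(j-\ell_k)}\big)\Big).$$

Unrolling this recurrence and using $\ell_1+\dots+\ell_k\le\frac q{q-1}\ell_k$, we obtain

$$p_0=O\Big(\sum_{k=1}^d\rho^{\ell_1+\dots+\ell_k+e(j-\ell_k)}\Big)=O\big(\rho^{e(j)}\big).$$

So $\mathcal D_0$ proves the claim for $j$.

For $j=h$ we have $D_h=1$, and Lemma 3 shows that each part has $O(1)$ points. Therefore $|Z|=O(\rho^{e(h)})=O(H^{(q+1)/(q-1)})$. □

**Theorem 4.** *For fixed $\tau\ge2$ and $\varepsilon>0$, and all $C\ge2$,*

$$\lfloor\log_3C\rfloor\le W(\tau,C)=O\big((\log C)^{1+\varepsilon}\big).$$

*Proof.* The lower bound is Theorem 2. For the upper bound, apply Theorem 3 with $H=\log_2(2\tau C^2)$ to the polytopes of Lemma 2, and then use Proposition 1. □

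*Remark 1.* The upper bound depends neither on the supply nor on the number of arcs. We do not know whether $\varepsilon$ can be removed for $\tau\ge3$.

## 6. Problems with many facilities

Finally, we show that the constant in Theorem 4 must grow exponentially with $\tau$. We make the knapsack value function follow a parabola. The construction uses the expansion of a parabola in iterated tent maps, as in Yarotsky [16], and the standard device of combining equations with rapidly growing multipliers.

**Theorem 5.** *For every $n\ge1$, there is a cut–set polyhedron with no inflow arcs and with $3n+2$ integer capacities of $O(n^2)$ bits each that has a facet of width at least $2^n/(3n+1)$.*

*Proof.* Let $N=2^n$ and $S=(3n+1)N$. The vector $z$ has $3n+2$ nonnegative integer coordinates $h_0,\dots,h_n$, $p_1,\dots,p_n$, $q_1,\dots,q_n$ and $e$. Consider the system

$$h_j+p_j-h_{j-1}=0,\qquad h_j+q_j+h_{j-1}=2^{n-j+1}\qquad(j=1,\dots,n),\qquad\quad\sum_tz_t=S. \tag{7}$$

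The first $2n$ equations say that $h_j\le\min\{h_{j-1},\,2^{n-j+1}-h_{j-1}\}$. They bound every variable other than $e$ by $N$, so the last equation only determines $e$.

We claim that, for an integer $h_j\in[0,2^{n-j}]$, the largest value of $\sum_{i>j}2^{n-i}h_i$ allowed by these bounds is $h_j(2^{n-j}-h_j)$. For $j=n$, both quantities vanish. If the claim holds for $j$, then for $j-1$ we must maximize

$$2^{n-j}h_j+h_j(2^{n-j}-h_j)=h_j(2^{n-j+1}-h_j).$$

This function increases on $[0,2^{n-j}]$ and is symmetric about $2^{n-j}$. So its largest allowed value is $h_{j-1}(2^{n-j+1}-h_{j-1})$, which proves the claim.

Put $\psi z=Nh_0-\sum_{j=1}^n2^{n-j}h_j$. For each $h_0\in\{0,\dots,N\}$, the minimum of $\psi z$ subject to (7) is then $h_0^2$.

Write (7) as $E_iz=r_i$ for $i=1,\dots,2n+1$, with the cardinality equation last. Let $M=4NS$, and define the capacities and the supply by

$$cz=h_0+\sum_{i=1}^{2n+1}M^iE_iz,\qquad y^*=\sum_{i=1}^{2n+1}M^ir_i,\qquad b=y^*+N+\tfrac12 .$$

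Each capacity differs from $M^{2n+1}$ by at most $2M^{2n}$. So it is an integer greater than $N+1$ with $O(n^2)$ bits.

Suppose $cz\le b$. Since

$$b\le(SM+2N+2)M^{2n}<(S+1)(M-2)M^{2n},$$

we have $\sum_tz_t\le S$. Hence $\psi z\ge-NS$, and $|E_iz-r_i|<M$ for all $i$. Now

$$cz-y^*=h_0+\sum_iM^i(E_iz-r_i).$$

If $z$ satisfies (7), the right-hand side is $h_0$. Otherwise the sum is a nonzero multiple of $M$, and it is negative because $cz\le b$. In that case

$$cz-y^*\le S-M<-NS\le\psi z. \tag{8}$$

For $i=0,\dots,N-1$, consider the inequality

$$\psi z\ge(2i+1)(cz-y^*)-i(i+1).$$

It holds for solutions of (7), because $(h_0-i)(h_0-i-1)\ge0$. It holds for all other $z$ with $cz\le b$ by (8). It is tight at the points $(y^*+i,\,i^2)$ and $(y^*+i+1,\,(i+1)^2)$ of $G(\psi,[b-c_1,b])$.

This set therefore has at least $N+1$ corners. Proposition 2 gives a facet of width at least $1+(N-1)/(3n+1)\ge2^n/(3n+1)$. □

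## References

1. Agra, A., Constantino, M. (2006): Description of 2-integer continuous knapsack polyhedra. Discrete Optim. **3**, 95–110
2. Atamtürk, A. (2002): On capacitated network design cut–set polyhedra. Math. Program. **92**, 425–437
3. Atamtürk, A., Günlük, O. (2017): Multi-commodity multi-facility network design. arXiv:1707.03810
4. Bárány, I., Howe, R., Lovász, L. (1992): On integer points in polyhedra: A lower bound. Combinatorica **12**, 135–142
5. Bienstock, D., Günlük, O. (1996): Capacitated network design – Polyhedral structure and computation. INFORMS J. Comput. **8**, 243–259
6. Carstensen, P.J. (1983): Complexity of some parametric integer and network programming problems. Math. Program. **26**, 64–75
7. Chopra, S., Gilboa, I., Sastry, S.T. (1998): Source sink flows with capacity installation in batches. Discrete Appl. Math. **85**, 165–192
8. Cook, W., Hartmann, M., Kannan, R., McDiarmid, C. (1992): On integer points in polyhedra. Combinatorica **12**, 27–37
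9. Dash, S., Günlük, O., Wolsey, L.A. (2016): The continuous knapsack set. Math. Program. **155**, 471–496
10. Hayes, A.C., Larman, D.G. (1983): The vertices of the knapsack polytope. Discrete Appl. Math. **6**, 135–138
11. Lenstra, H.W., Jr. (1983): Integer programming with a fixed number of variables. Math. Oper. Res. **8**, 538–548
12. Magnanti, T.L., Mirchandani, P. (1993): Shortest paths, single origin-destination network design, and associated polyhedra. Networks **23**, 103–121
13. Raack, C., Koster, A.M.C.A., Orlowski, S., Wessäly, R. (2011): On cut-based inequalities for capacitated network design polyhedra. Networks **57**, 141–156
14. Rubin, D.S. (1970): On the unlimited number of faces in integer hulls of linear programs with a single constraint. Oper. Res. **18**, 940–946
15. Wolsey, L.A., Yaman, H. (2016): Continuous knapsack sets with divisible capacities. Math. Program. **156**, 1–20
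16. Yarotsky, D. (2017): Error bounds for approximations with deep ReLU networks. Neural Netw. **94**, 103–114
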